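# On Unrolling Cyclic Networks: Approaching Capacity Can Require Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tools for simplifying noiseless networks have mostly been developed for acyclic graphs. A natural way to extend them is to unroll the cycles of a network into finitely many rounds of communication. We show that this can be exponentially expensive. We give a fixed network with unit-capacity links and independent messages whose symmetric capacity is 1, and on which the best code with $r$ rounds has rate $1-\Theta(1/\log r)$. The converse allows nonlinear codes, arbitrarily long packets and vanishing error probability. It is matched, up to a constant factor in the loss, by binary linear codes. The same behavior occurs with multiple unicast demands. For our network, an acyclic lower bounding network formed by splitting nodes and links needs $2^{\Theta(1/\epsilon)}$ links to be accurate within a factor $1+\epsilon$.

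## I. Introduction

Bounding the capacity of a network with general demands is difficult even when all links are noiseless. Ho, Effros and Jalali [1] approach the problem by passing to smaller bounding networks, whose accuracy they measure by a difference factor. Their analysis is restricted to acyclic graphs. They ask whether achieving capacity in a network with cycles could require interaction over a feedback loop, and they leave the cyclic case open.

Effros [2] later proved that finite delays do not change capacity. That result does not say how many rounds of interaction a good code needs, and this number determines the cost of replacing a cyclic network by an acyclic one. For a single multicast, the time-expanded graph of [3] with $r$ rounds loses only $O(1/r)$ in rate. Harvey, Kleinberg, Nair and Wu [4] showed that causality around a cycle can rule out an otherwise consistent code, using an information inequality for causal schemes. Rounds also matter in interactive function computation [5], where the excess information cost of AND decays as $1/r^2$ [6]. Capacity can fail to be attained at any finite block length even without cycles [7], but this is a separate issue, since we allow unlimited packet length. We know of no earlier noiseless network with independent messages whose loss has been shown to decay more slowly than $1/r$.

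In this paper we construct a network whose loss is $\Theta(1/\log r)$. Coming within $\epsilon$ of its capacity therefore takes $2^{\Theta(1/\epsilon)}$ rounds. This answers the question of [1] about interaction in a strong form. It also limits the extension of their method to cyclic networks, since the best acyclic unrolling of our network with $m$ links is accurate only to a factor $1+\Theta(1/\log m)$.

The construction draws on several known ideas. Sinks are used to impose dependencies among signals as in [8], and the dependencies express relations between linear maps as in the Dowling geometries of [9]. The converse uses conditionally independent copies, as in [10]. The use of geometrically growing delays is suggested by work on depth reduction in graphs [11], [12]. The main new step is an entropy measure of the lag between two signals. It is subadditive along paths and stable under small violations of the dependencies.

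Section II gives the model, and Section III describes the network and states the main theorem. Sections IV and V prove its two halves. Section VI treats acyclic bounding networks and decoding delay, and Section VII concludes. Multiple unicast demands are handled in Appendix A.

## II. System model

A network $\mathcal N$ is a directed graph, possibly with cycles, in which link $e$ is noiseless and has capacity $C_e$. Each source has only outgoing links and observes one message. Each sink has only incoming links and demands some of the messages. The messages are independent. Logarithms are to base 2.

An $(n,r)$ code runs for $r$ rounds. In round $t$, link $e$ carries a symbol from a fixed alphabet $\mathcal A_{e,t}$, subject to
$$\sum_{t=1}^r\log|\mathcal A_{e,t}|\le nC_e .$$
This symbol is a function of the message, if the tail of $e$ is a source, and otherwise of the symbols that the tail received before round $t$. The sinks decode after round $r$.

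The usual model, with unit delays and $nC_e/r$ bits per time step, is a special case (compare the inner and outer block lengths of [13]). Our converse allows any division of capacity among the rounds, while the codes of Section IV use the equal division.

A code has rate $R$ if every message is uniform on $2^{\lceil nR\rceil}$ values. Let $\rho(r)$ be the supremum of the rates $R$ for which there is a sequence of $(n,r)$ codes with $n\to\infty$ and error probability tending to zero. The symmetric capacity is defined in the same way, with $r$ allowed to grow with $n$. We write $\mathcal R(\mathcal N)$ for the closure of the set of achievable rate vectors.

If $X$ is the sequence of symbols sent on a link, then $X^t$ denotes its symbols in rounds $1,\dots,t$. Thus $X^t$ is empty for $t\le0$, and $X^t=X$ for $t\ge r$.

## III. A network with nested loops

Consider the directed graph $G$ on $\{1,\dots,6\}$ with the ten arcs
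$$12,\ 34,\ 56,\quad 13,\ 45,\ 62,\quad 31,\ 24,\quad 51,\ 26 .$$
We call the first three arcs *long*. Each long arc $e$ has a *detour* $\pi_e$ with the same endpoints:
$$\pi_{12}:\ 1\to3\to4\to5\to6\to2,\qquad \pi_{34}:\ 3\to1\to2\to4,\qquad \pi_{56}:\ 5\to1\to2\to6 .$$

We build a network $\mathcal N^*$ from $G$. All of its links have capacity 1, and it has seven sources with messages $M_0,M_1,\dots,M_6$.

A *signal* is the sequence of symbols on a link from an encoding relay to a forwarding relay. This link is the only one leaving the encoding relay and the only one entering the forwarding relay. A node is *attached* to a signal if it has a link from that signal's forwarding relay. It is attached to a message if it has a link from that message's source.

There are 19 signals:

1. For each vertex $j$, a signal $X_j$, whose encoder is attached to $M_j$ and to every $X_i$ such that $ij$ is an arc.
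2. For each arc $a=ij$, a signal $Z_a$, whose encoder is attached to $X_i$ and $X_j$.
3. For each long arc $e$, a signal $V_e$, whose encoder is attached to $M_0$ and $Z_e$.

Let $\mathbf M=(M_1,\dots,M_6)$ and $\mathbf X=(X_1,\dots,X_6)$. There are 18 sinks:

| Type | One for each | Attached to | Demands |
|---|---|---|---|
| (a) | (single sink) | $\mathbf X$ | $\mathbf M$ |
| (b) | arc $a=ij$ | $Z_a$, and $X_k$ for $k\ne i,j$ | $M_j$ |
| (c) | (single sink) | $M_2$, and $X_k$ for $k\ne1$ | $\mathbf M$ |
| (d) | long arc $e$ | $V_e$, and $Z_a$ for $a\in\pi_e$ | $M_0$ |
| (e) | long arc $e=ij$ | $V_e$, $M_0$, and $X_k$ for $k\ne j$ | $\mathbf M$ |

In total, $\mathcal N^*$ has 63 nodes and 158 links. Sink (a) is separated from the source of $M_j$ by the link carrying $X_j$. A sink of type (d) is separated from the source of $M_0$ by the link carrying $V_e$. Hence $\mathcal R(\mathcal N^*)\subseteq[0,1]^7$.

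**Theorem 1.** *For the network $\mathcal N^*$ and every $r\ge2$,*
$$\frac1{2048\log r}\ \le\ 1-\rho(r)\ \le\ \frac{14}{\log r}.$$
*In particular, $\mathcal R(\mathcal N^*)=[0,1]^7$.*

The following informal picture explains the design. The sinks force each long arc to act on the data in nearly the same way as its detour, and therefore with the same lag. The lag of arc 12 is then at least the sum of the lags of arcs 34 and 56. Each of those is at least the lag of arc 12. No single positive lag meets these conditions. A code can instead divide its data into $J$ layers, double the lag from each layer to the next, and give up one layer. It then loses a fraction of order $1/J$ and needs about $2^J$ rounds. The converse shows that no code does substantially better.

## IV. Codes with many time scales

Fix positive integers $J$ and $\tau$. Messages and signals will be binary $J\times\tau$ arrays, whose rows are the layers and whose columns are sent in successive rounds. All arithmetic in this section is over $GF(2)$.

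Let $D$ delay each row by one position, inserting a zero and dropping the last entry. Let
$$d_\ell=2^{\ell+4}-14\quad(\ell\ge0),\qquad\text{so that}\qquad d_\ell=2d_{\ell-1}+14 .$$
For an array $x$ with rows $x_1,\dots,x_J$, put $x_0=x_{J+1}=0$ and define
$$(Px)_\ell=x_{\ell+1},\qquad (Qx)_\ell=x_{\ell-1},\qquad (Tx)_\ell=D^{d_\ell}x_\ell,\qquad (T'x)_\ell=D^{d_{\ell-1}+4}x_\ell .$$
Assign linear maps to the arcs by
$$A_{12}=T,\qquad A_{34}=A_{56}=T',\qquad A_{13}=A_{45}=A_{62}=D^2,$$
$$A_{31}=A_{51}=D^2P,\qquad A_{24}=A_{26}=D^2Q .$$
Let $A_\pi$ denote the composition of the maps along a path $\pi$. Since $D$ commutes with all these maps,
$$A_{\pi_{12}}=D^6(T')^2=T,\qquad A_{\pi_{34}}=A_{\pi_{56}}=D^4QTP. \tag{1}$$
For $\ell\ge2$, row $\ell$ of $D^4QTPx$ equals $D^{d_{\ell-1}+4}x_\ell$. Thus $D^4QTP$ and $T'$ differ only in the first row.

**Lemma 1.** *If $2^{J+5}\le\tau$ and $J>3$, then $\mathcal N^*$ has a zero-error binary linear code with $\tau+6$ rounds, at most $J$ bits per link per round, and $(J-3)\tau$ bits per message.*

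*Proof.* The forwarding relays copy their inputs, and the encoders form
$$X_j=M_j+\sum_{i:\,ij\in G}A_{ij}X_i,\qquad Z_{ij}=X_j+A_{ij}X_i,\qquad V_e=M_0+Z_e. \tag{2}$$
Column $t$ of each message is sent in round $t$. Column $t$ of $X_j$, $Z_a$ and $V_e$ is sent in round $t+1$, $t+3$ and $t+5$, respectively, and is forwarded one round later. Every $A_{ij}$ delays by at least two columns, so each encoder has its inputs in time. The last transmission is in round $\tau+6$, and $\mathbf X$ is a linear function of $\mathbf M$.

Sinks of types (a) and (b) decode directly from (2). A sink of type (e) finds $Z_e=V_e+M_0$, then $X_j$, and then $\mathbf M$.

Sink (c) finds $TX_1=X_2+M_2+A_{62}X_6$. This gives all of $X_1$ except the last $d_\ell$ entries of each row $\ell$. Fewer than $2^{J+5}\le\tau$ entries are missing, and with them the sink could find $\mathbf M$.

The sink of type (d) for $e=ij$ combines the $Z_a$ along $\pi_e$ to obtain $X_j+A_{\pi_e}X_i$. Adding $V_e$ gives
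$$M_0+(A_e+A_{\pi_e})X_i .$$
By (1), the second term is zero for $e=12$. For each of the other two long arcs, it is confined to one row of $\tau$ entries.

Hence all sinks can decode if a certain list of at most $3\tau$ linear forms in $\mathbf M$ is known to vanish. Write each form as a sum of six forms, one in each message. As in [14], restrict each $M_j$ to the subspace on which its own forms vanish. This subspace has dimension at least $J\tau-3\tau$. ∎

For $r\ge2^{14}$, take $\tau=r-6$ and $J=\lfloor\log\tau\rfloor-5\ge\frac12\log r$. Running arbitrarily many copies of the code in parallel gives
$$\rho(r)\ge\Big(1-\frac3J\Big)\Big(1-\frac6r\Big)\ge1-\frac7{\log r}. \tag{3}$$
For $2\le r<2^{14}$ we have $14/\log r>1$. This proves the upper bound in Theorem 1.

## V. Effect of the number of rounds

We now consider an arbitrary $(n,r)$ code on $\mathcal N^*$. Call it *$\delta$-accurate* if

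- every message has entropy between $n-\delta$ and $n$, and
- every demanded message has conditional entropy at most $\delta$ given the symbols received by the sink that demands it.

By Fano's inequality, a sequence of codes with rate $R\le1$ and vanishing error probability is $\delta$-accurate with $\delta=(1-R)n+o(n)$. We fix a $\delta$-accurate code and bound $\delta$ from below.

Each signal has entropy at most $n$. The vector $\mathbf X$ is a function of $\mathbf M$, and so is independent of $M_0$. For an arc $a=ij$, let
$$Y_a=(X_i,X_j),\qquad O_a=(X_k:k\ne i,j),\qquad S_a=(M_j,O_a).$$
Then $Z_a$ is a function of $Y_a$, and $V_e$ is a function of $(M_0,Z_e)$. Causality enters only through the following fact: for every integer $t$,
$$X_j^{t+1}\ \text{is a function of}\ (X_i^t,S_a). \tag{4}$$

We first collect what the sinks imply about entire signals. For a long arc $e$, let $\Gamma_e$ consist of $e$ and the arcs of $\pi_e$. A set of arcs used as a subscript denotes the corresponding tuple of variables.

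**Lemma 2.** *For every arc $a$ and every long arc $e=ij$,*
$$I(S_a;Y_a\mid Z_a)\le13\delta, \tag{5}$$
$$I(X_i;Z_{\Gamma_e})\le91\delta, \tag{6}$$
$$H(X_2\mid S_{12})\ge n-12\delta. \tag{7}$$

*Proof.* Any collection of variables that determines the input of a sink demanding $\mathbf M$ has mutual information at least $6(n-\delta)-6\delta=6n-12\delta$ with $\mathbf M$. Applying this to sink (c) and using $H(S_{12})\le5n$ gives (7). Applying it to sink (a) gives $H(\mathbf X)\ge6n-12\delta$. Hence, for disjoint sets $B,B'$ of vertices,
$$H(X_B\mid X_{B'})\ge|B|n-12\delta,\qquad I(X_B;X_{B'})\le12\delta. \tag{8}$$

Let $a=uv$ be an arc. Its sink of type (b) gives $H(M_v\mid Z_a,O_a)\le\delta$. Since $Z_a$ is a function of $Y_a$,
$$I(S_a;Y_a\mid Z_a)\le I(O_a;Y_a)+H(M_v\mid Z_a,O_a)\le13\delta,$$
which is (5). Since $X_v$ is a function of $(M_v,X_u,O_a)$, we also have
$$H(X_v\mid X_u,Z_a)\le H(X_v\mid X_u,Z_a,O_a)+I(Y_a;O_a)\le13\delta. \tag{9}$$

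Now let $\pi=\pi_e$ have $k\le5$ arcs, and let $B$ be the set of its $k$ vertices other than $i$. Applying (9) along the path gives $H(X_B\mid X_i,Z_\pi)\le13k\delta$. By (8),
$$H(Z_\pi\mid X_i)\ge I(Z_\pi;X_B\mid X_i)\ge kn-12\delta-13k\delta .$$
As $H(Z_\pi)\le kn$, it follows that
$$I(X_i;Z_\pi)\le77\delta. \tag{10}$$

It remains to show that $Z_e$ adds little to $Z_\pi$. The sink of type (e) and the independence of $M_0$ and $\mathbf M$ give
$$6n-12\delta\le I\big(\mathbf M;V_e,(X_u)_{u\ne j}\mid M_0\big)\le H(V_e\mid M_0)+5n .$$
Therefore
$$H(Z_e\mid V_e,M_0)=H(Z_e\mid M_0)-H(V_e\mid M_0)\le12\delta .$$
The sink of type (d) gives $H(V_e,M_0\mid Z_\pi)\le n+\delta$, while $H(M_0\mid Z_\pi)=H(M_0)\ge n-\delta$. Therefore $H(V_e\mid M_0,Z_\pi)\le2\delta$. Combining these two bounds,
$$H(Z_e\mid Z_\pi)=H(Z_e\mid Z_\pi,M_0)\le14\delta .$$
Together with (10), this proves (6). ∎

We would like to apply (4) to all arcs of a detour at once. Conditioning on the actual variables $S_a$ would reveal the signals under study, so we use copies instead.

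For each arc $a$, draw $W_a$ from the conditional distribution of $S_a$ given $Y_a$. Make these draws conditionally independent given $\mathbf X$. The pair $(Y_a,W_a)$ has the same distribution as $(Y_a,S_a)$. Thus (4), (5) and (7) remain true with $W_a$ in place of $S_a$. Put $\gamma=169\delta$.

**Lemma 3.** *For every long arc $e=ij$, we have $I(X_i;W_{\Gamma_e})\le\gamma$.*

*Proof.* Write $\Gamma=\Gamma_e$. By construction, $H(W_\Gamma\mid\mathbf X)=\sum_{a\in\Gamma}H(W_a\mid Y_a)$. Since $Z_\Gamma$ is a function of $\mathbf X$ and $|\Gamma|\le6$, inequality (5) gives
$$I(\mathbf X;W_\Gamma\mid Z_\Gamma)\le\sum_{a\in\Gamma}\big[H(W_a\mid Z_a)-H(W_a\mid Y_a)\big]=\sum_{a\in\Gamma}I(W_a;Y_a\mid Z_a)\le78\delta .$$
The claim follows from (6) and $I(X_i;W_\Gamma)\le I(X_i;Z_\Gamma)+I(\mathbf X;W_\Gamma\mid Z_\Gamma)$. ∎

We can now measure lag. For an arc $a=ij$ and an integer $K\ge0$, define
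$$\theta_a(K)=\sum_{t\in\mathbb Z}H\big(X_j^{t+K}\mid X_i^t,W_a\big).$$
The terms with $t\le-K$ or $t\ge r$ vanish, so the sum is finite. By (4),
$$\theta_a(0)=\theta_a(1)=0. \tag{11}$$
Roughly speaking, $\theta_a(K)/K$ is the amount of information that crosses the arc with a lag well below $K$.

**Lemma 4.** *Let $e$ be a long arc whose detour has arcs $a_1,\dots,a_k$. If $K_1,\dots,K_k$ are nonnegative integers with sum $K\ge1$, then*
$$\theta_e(K)\le\sum_{s=1}^k\theta_{a_s}(K_s)+\gamma K .$$

*Proof.* Let $e=ij$, and let $\pi=\pi_e$ visit $i=i_0,i_1,\dots,i_k=j$. For every $t$,
$$H(X_j^{t+K}\mid X_i^t,W_e)=H(X_j^{t+K}\mid X_i^t,W_e,W_\pi)+I(X_j^{t+K};W_\pi\mid X_i^t,W_e). \tag{12}$$

Put $L_0=0$ and $L_s=K_1+\dots+K_s$. By the chain rule, and because conditioning reduces entropy, the first term on the right of (12) is at most
$$\sum_{s=1}^kH\big(X_{i_s}^{t+L_s}\mid X_{i_{s-1}}^{t+L_{s-1}},W_{a_s}\big).$$
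Summed over $t$, this equals $\sum_s\theta_{a_s}(K_s)$.

By (4), $X_j^{t+K}$ is a function of $(X_i^{t+K},W_e)$. Hence the second term on the right of (12) is at most
$$I(X_i^{t+K};W_\pi\mid X_i^t,W_e).$$
When $t$ ranges over one residue class modulo $K$, these quantities add up to $I(X_i;W_\pi\mid W_e)$ by the chain rule. This is at most $\gamma$ by Lemma 3. There are $K$ residue classes, so the second terms contribute at most $\gamma K$. ∎

The error in Lemma 4 is proportional to $K$ rather than to $r$. This lets us apply the lemma at every time scale.

**Lemma 5.** *A $\delta$-accurate $(n,r)$ code on $\mathcal N^*$ with $r\ge2$ satisfies $n\le2048\,\delta\log r$.*

*Proof.* We may assume that $n\ge12\delta$. Apply Lemma 4 to the arcs 34 and 56, assigning $K$ to the arc 12 and zero to the other arcs of each detour. By (11),
$$\theta_{34}(K)\le\theta_{12}(K)+\gamma K,\qquad\theta_{56}(K)\le\theta_{12}(K)+\gamma K .$$
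Next apply it to the arc 12, assigning $K$ to each of 34 and 56 and zero to the other arcs. This gives
$$\theta_{12}(2K)\le\theta_{34}(K)+\theta_{56}(K)+2\gamma K\le2\theta_{12}(K)+4\gamma K .$$
Thus $\phi(K)=\theta_{12}(K)/K$ satisfies $\phi(1)=0$ and $\phi(2K)\le\phi(K)+2\gamma$. Consequently,
$$\phi(2^h)\le2\gamma h\qquad\text{for all }h\ge0. \tag{13}$$

Take $h=\lceil\log r\rceil+1$ and $K=2^h\ge2r$. For $r-K\le t\le0$, the prefix $X_1^t$ is empty and $X_2^{t+K}=X_2$. There are more than $K/2$ such values of $t$. By (7), each contributes at least $n-12\delta$ to $\theta_{12}(K)$. Hence $\phi(K)\ge(n-12\delta)/2$.

Comparing this with (13) and using $h\le3\log r$, we obtain
$$n\le(12+676h)\delta\le2048\,\delta\log r. \qquad∎$$

Substituting $\delta=(1-R)n+o(n)$ and letting $n\to\infty$ gives the lower bound in Theorem 1. This completes the proof of the theorem.

## VI. Acyclic bounding networks and delays

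The basic constructions of lower bounding networks in [1] delete links, reduce capacities, and break a network into capacity-disjoint pieces. The following definition allows all of these, as well as time expansion.

An *unrolling* of $\mathcal N$ is an acyclic network $\mathcal N'$, together with a map $f$ from its nodes to those of $\mathcal N$, such that:

1. $f$ matches the sources and sinks of $\mathcal N'$ with those of $\mathcal N$, preserving the demands.
2. Each link $(v,w)$ of $\mathcal N'$ either has $f(v)=f(w)$ or lies over a link $(f(v),f(w))$ of $\mathcal N$.
3. The capacities of the links lying over a link $e$ add up to at most $C_e$.

Let $\Delta(m)$ be the infimum of the factors $\Delta$ such that $\mathcal R(\mathcal N^*)\subseteq\Delta\,\mathcal R(\mathcal N')$ for some unrolling $\mathcal N'$ of $\mathcal N^*$ with at most $m$ links. Suppose such an unrolling is paired with an upper bounding network of the same topology, as in [1]. Then the difference factor of the pair, which is the largest ratio between corresponding link capacities, is at least $\Delta(m)$.

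**Theorem 2.** *For every $m\ge2$, we have $\Delta(m)\ge1+1/(2048\log m)$. Moreover, $\Delta(m)=1+\Theta(1/\log m)$ as $m\to\infty$.*

*Proof.* Take a block code on an unrolling with at most $m$ links. If the longest path ending at a node $v$ has $t-1$ links, let the links leaving $v$ transmit in round $t$. Each symbol is either sent over the underlying link of $\mathcal N^*$ or stored at $f(v)$. This gives an $(n,m)$ code on $\mathcal N^*$. The symmetric capacity of the unrolling is therefore at most $\rho(m)$. Theorem 1 gives
$$\Delta(m)\ge\frac1{\rho(m)}\ge1+\frac1{2048\log m}.$$

For the other direction, make copies $v_0,\dots,v_r$ of each node $v$. Replace each link $(v,w)$ by the $r$ links $(v_{t-1},w_t)$, each of capacity $1/r$. Add memory links $(v_{t-1},v_t)$ of capacity 7, which is the largest in-degree in $\mathcal N^*$. Place each source at its first copy and each sink at its last.

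This unrolling has $221r$ links and supports the code of Lemma 1. Taking $r=\lfloor m/221\rfloor$ in (3) gives $\Delta(m)\le1+O(1/\log m)$. ∎

Theorem 2 concerns unrollings only. Some such restriction is necessary, because once $\mathcal R(\mathcal N^*)$ is known, it can be reproduced by joining each source directly to its sinks.

Theorem 1 also bounds decoding delay. Consider a zero-error streaming scheme on $\mathcal N^*$ in which every link has unit delay and carries $b$ bits per step. Suppose every source produces $Rb$ bits per step, and these bits are decoded within $L\ge2$ steps. Stopping the sources after $L^2$ steps gives a code with $L^2+L$ rounds and rate $R/(1+1/L)$. Hence
$$1-R\ \ge\ \frac1{6144\log L}-\frac1L .$$
A scheme that meets one deadline also meets every later one, so $1-R=\Omega(1/\log L)$, uniformly in $b$. In particular, no convolutional code with finite decoding delay attains the capacity of $\mathcal N^*$.

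## VII. Conclusions

We have shown that approaching the capacity of a fixed noiseless network with cycles can require a number of rounds exponential in $1/\epsilon$, however long the packets are. Delays do not change the capacity of this network. Nevertheless, unrolling it so that the acyclic methods of [1] apply requires exponentially many links in $1/\epsilon$. An accurate and economical extension of those methods to all cyclic networks will therefore need operations other than unrolling.

Our bounds are tight for the network constructed here, up to constant factors in the loss. We have not proved an upper bound for all networks, and it remains open whether some network converges more slowly than $1/\log r$.

## Appendix A: Multiple unicast demands

We convert $\mathcal N^*$ into a network in which each message is demanded by exactly one sink. The construction follows the reduction in [15], and we verify the quantitative statement that we need.

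For each message $M$ of $\mathcal N^*$, let $t_1,\dots,t_k$ be the sinks that demand it. These nodes become relays. Put $L_0=M$, and for $s=1,\dots,k$ add:

- a source with a new message $B_s$;
- a signal $U_s$ whose encoder is attached to $L_{s-1}$ and $B_s$;
- a signal $L_s$ whose encoder is attached to $U_s$ and $B_s$;
- a sink that is attached to $U_s$, has a link from $t_s$, and demands $B_s$.

Finally, add a sink that is attached to $L_k$ and demands $M$. All new links have capacity 1.

**Theorem 3.** *The resulting multiple unicast network has symmetric capacity 1 and satisfies $1-\rho(r)=\Theta(1/\log r)$ as $r\to\infty$.*

*Proof.* Run the code of Lemma 1, and let each $t_s$ forward its decoded copy of $M$. Set $U_s=L_{s-1}+B_s$ and $L_s=U_s+B_s=M$. All demands are met after a bounded number of additional rounds, so $1-\rho(r)=O(1/\log r)$. The sink for $M$ has a single incoming link, so no rate above 1 is achievable.

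Conversely, consider codes with rate $R\le1$ and vanishing error probability. The signal $L_k$ is a function of $(U_s,B_s,\dots,B_k)$, and $(B_{s+1},\dots,B_k)$ is independent of $(M,U_s,B_s)$. Fano's inequality therefore gives $H(M\mid U_s,B_s)=o(n)$.

Let $O$ denote the symbols received by $t_s$. The sink for $B_s$ gives $H(B_s\mid U_s,O)=o(n)$. Since $B_s$ is independent of $(M,O)$,
$$H(M\mid O)+nR\le H(M,B_s\mid O)\le H(U_s)+o(n)\le n+o(n).$$
The added nodes send nothing into $\mathcal N^*$. The restriction of the code to $\mathcal N^*$ is thus $\delta$-accurate with $\delta=(1-R)n+o(n)$, and Lemma 5 gives $1-R\ge1/(2048\log r)$. ∎
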